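# Multigroup Learning with Decision Lists at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A multigroup learner must produce one predictor that competes, on each of many overlapping groups, with the best hypothesis for that group. Tosh and Hsu gave two such learners. One outputs a decision list and converges at rate $n^{-1/3}$. The other attains the optimal rate $n^{-1/2}$ with a randomized mixture. Whether decision lists can attain the optimal rate has remained open, and the best known exponent is $2/5$.

We show that they can. A deterministic learner outputs one decision list whose excess loss on every group is $\tilde O(n_g^{-1/2})$, where $n_g$ is the expected number of samples from that group. A second, efficient learner attains exponent $1/2$ even when an adversary inspects and corrupts the sample, and each group pays only for corruption of its own data. Its dependence on group size is weaker, and we prove that this is unavoidable against such an adversary. Our approach builds on the empirical certificates that Hu, Peale and Shen used to obtain multigroup robustness.

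## 1 Introduction

A model with good average performance may serve some subpopulations poorly. Multigroup learning (Rothblum and Yona, 2021) rules this out. Given groups $\mathcal G$ and hypotheses $\mathcal H$, it asks for one predictor whose conditional loss on every group is within $\varepsilon$ of the best hypothesis for that group. Write $N=|\mathcal G||\mathcal H|$, and let $\gamma$ be the smallest group mass of interest.

A *decision list* is a particularly simple solution: "if $x\in g_1$ use $h_1$, otherwise if $x\in g_2$ use $h_2$," and so on. Each prediction is deterministic and can be attributed to one group and one hypothesis.

**The price of simplicity.** The Prepend algorithm of Tosh and Hsu (2022) learns a decision list from $O(\log N/(\varepsilon^3\gamma^2))$ samples. Their second algorithm needs only $O(\log N/(\varepsilon^2\gamma))$ samples, which is optimal, but it outputs a randomized mixture of the iterates of an online learner. They left open whether one can have both a simple deterministic predictor and near-optimal sample complexity.

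Deng and Hsu (2024) obtained both for hierarchical groups. For general groups, Zhang, Hsu and Balakrishnan (2026) improved the rate for decision lists from $n^{-1/3}$ to $n^{-2/5}$ by adding noise to Prepend.

**Connections to multigroup robustness.** We approach this question through a harder one. Hu, Peale and Shen (2024) consider an adversary who sees the sample and then edits it. They show that a predictor's *mean* on each group can be protected from edits outside that group. Their argument has three steps:

1. Audit on the whole corrupted dataset until an empirical condition holds.
2. Transfer that condition to the clean sample, group by group.
3. Apply uniform convergence on the clean sample.

The empirical condition thus serves as a certificate, valid however the predictor was found.

We look for such a certificate for *loss*. Small empirical excess loss is the obvious candidate, but it recovers only the rate of Prepend. We strengthen it by charging each point for how far down the list it travels. Points that stop early depend on few rules, so their loss generalizes well. For points that stop late, the charge covers the possible overfitting.

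**Achieving the optimal rate for small groups.** Against this adversary, no learner can attain the clean-data rate on small groups. On clean data, we recover that rate with a second charge, a fee per rule that depends on the size of its group.

### 1.1 Our Contributions

- We give a deterministic learner that outputs one decision list with conditional excess loss $\tilde O\big(\sqrt{\log N/(n\mathcal D(g))}\big)$ on all groups $g$ simultaneously (Theorem 6.5). This answers the question of Tosh and Hsu. For fixed $\varepsilon$ and $\gamma$, randomized training removes the extra logarithms (Proposition 6.6).
- We give an efficient decision-list learner with exponent $1/2$ that tolerates adaptive corruption, with error governed by the corruption inside each group (Theorem 6.2).
- We show that under adaptive corruption every learner needs $\Omega(1/(\varepsilon^2\gamma^2))$ samples, even to protect a group whose data is untouched (Theorem 5.5).

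The table compares sample sizes at constant confidence.

| Learner | Output | Samples | Efficient |
|---|---|---|---|
| Prepend | list | $O(\log N/(\varepsilon^3\gamma^2))$ | yes |
| Zhang et al. | list | $\tilde O(\varepsilon^{-5/2})$ for fixed $\gamma,N$ | yes |
| Tosh–Hsu, online | mixture | $O(\log N/(\varepsilon^2\gamma))$ | yes |
| Theorem 6.2 (robust) | list | $\tilde O(\log N/(\varepsilon^2\gamma^2))$ | yes |
| Theorem 6.5 (all $\gamma$ at once) | list | $\tilde O(\log N/(\varepsilon^2\gamma))$ | no |
| Proposition 6.6 | list | $O(\log N/(\varepsilon^2\gamma))$ | no |

## 2 Related Work

**Multigroup learning.** Blum and Lykouris (2020) treated the online problem using sleeping experts. The list update of Prepend also appears in Globus-Harris, Kearns and Roth (2022). Prepend already reuses its sample and relies on uniform convergence; our improvement comes from what is audited.

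Ardeshir et al. (2026) study the group-realizable case. Okoroafor (2026) gives sample-optimal learners that use an ERM oracle, including a deterministic variant. To our knowledge, these do not output decision lists and are analyzed only on clean data.

**Adaptive corruption.** Our corruption model and the structure of Section 5 come from Hu, Peale and Shen (2024), who do not study excess loss within groups. Blanc (2026) determines optimal population-wide error under several noise models and relates it to multiaccuracy. Blanc and Valiant (2025) reduce adaptive adversaries to oblivious ones, with a polynomial loss in sample size.

**Related techniques.** Complexity penalties that vary across the leaves of a decision tree appear in Mansour and McAllester (2000) and Scott and Nowak (2006). Our use of increasing regularization on fresh batches resembles iterative localization in convex optimization (Feldman, Koren and Talwar, 2020). Proposition 6.6 uses the exponential mechanism (McSherry and Talwar, 2007) and the generalization of private algorithms (Dwork et al., 2015; Jung et al., 2020). Zhang et al. (2026) also apply privacy tools to this problem.

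## 3 Preliminaries and Notation

Examples are pairs $z=(x,y)$, and $\ell_f(z)\in[0,1]$ denotes the loss of the prediction $f(x)$ on the label $y$. The classes $\mathcal G\subseteq 2^X$ and $\mathcal H$ are finite, with $N=|\mathcal G||\mathcal H|\ge2$. Throughout, $\delta\in(0,1)$.

Datasets are multisets. For a function $\varphi$, a dataset $S$ and a distribution $\mathcal D$, write
$$S[\varphi]=\sum_{z\in S}\varphi(z),\qquad \mathcal D[\varphi]=\mathbb E_{z\sim\mathcal D}\,\varphi(z).$$
Let $\mathbf 1_g(z)=\mathbf 1[x\in g]$ and $\mathcal D(g)=\mathcal D[\mathbf 1_g]$. The *excess loss* of $f$ on $g$ is
$$\mathsf{exc}_{\mathcal D}(f,g)=\max_{h\in\mathcal H}\mathcal D[(\ell_f-\ell_h)\mathbf 1_g].$$
When $\mathcal D(g)>0$, the *conditional excess loss* is $\mathsf{exc}_{\mathcal D}(f,g)/\mathcal D(g)$.

A group of mass $\gamma$ receives about $\gamma n$ samples. The classical agnostic lower bound (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8) therefore shows that conditional excess loss $\varepsilon$ requires $\Omega(\log N/(\varepsilon^2\gamma))$ samples in the worst case.

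A *rule* is a pair $(g,h)\in\mathcal G\times\mathcal H$. A *decision list* $f$ is a sequence of rules $(g_1,h_1),\dots,(g_k,h_k)$, and its length is $|f|=k$. It predicts $h_i(x)$ for the least $i$ with $x\in g_i$, and we set $\mathsf{depth}_f(z)=i$. If there is no such $i$, it uses a fixed default predictor and $\mathsf{depth}_f(z)=k+1$. There are at most $N^k$ lists of length less than $k$. We write $P\circ f$ for the list obtained by placing the sequence of rules $P$ in front of $f$.

We use the following standard inequality.

**Lemma 3.1.** *Let $\varphi$ take values in $[-1,1]$, let $\theta\in(0,1/2]$ and $t>0$, and let $S\sim\mathcal D^n$. With probability at least $1-e^{-t}$,*
$$n\mathcal D[\varphi]\le S[\varphi]+\theta S[\varphi^2]+t/\theta .$$

*Proof.* Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$,
$$\mathbb E\exp\big(-\theta S[\varphi]-\theta^2S[\varphi^2]\big)\le(1-\theta\mathcal D[\varphi])^n\le e^{-\theta n\mathcal D[\varphi]}.$$
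Apply Markov's inequality. ∎

## 4 Robust Multigroup Learning

A clean sample $S\sim\mathcal D^n$ is shown to an adversary, who hands the learner a dataset $S'$. Let $\mathsf{dist}_g(S,S')$ count the labeled examples with $x\in g$ in the multiset symmetric difference of $S$ and $S'$. An insertion or deletion counts once, and a label change counts twice.

**Definition 4.1 (Robust Multigroup Learner).** A deterministic algorithm $\mathcal A$ is an *$(n,\alpha,\delta)$-robust multigroup learner* if the following holds for every $\mathcal D$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, for every $S'$ with $|S'|\le2n$ and every $g\in\mathcal G$,
$$\mathsf{exc}_{\mathcal D}(\mathcal A(S'),g)\le\frac32\cdot\frac{\mathsf{dist}_g(S,S')}{n}+\alpha .$$

The adversary may rewrite all the data outside $g$ without affecting the bound for $g$. Taking $S'=S$ and $\alpha=\varepsilon\gamma$ recovers ordinary multigroup learning.

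The usual analysis does not give the optimal dependence on $\alpha$. Prepend may use $1/\alpha$ rules to reach empirical excess loss $\alpha$. Uniform convergence over lists of that length has error of order $\sqrt{\log N/(\alpha n)}$, which leads to $n\approx\log N/\alpha^3$.

## 5 Robust Multigroup Learning from Depth Certificates

This section gives a condition on a list and a dataset that implies the guarantee of Definition 4.1. Section 6 shows how to satisfy it.

### 5.1 Certificates Survive Local Corruption

**Definition 5.1 (Depth Certificate).** Let $\lambda\in(0,1]$. A list $f$ is *$\lambda$-certified* on $S'$ if $|f|\le1/\lambda$ and every rule $(g,h)$ satisfies
$$S'\big[(\ell_f-\ell_h+\lambda\,\mathsf{depth}_f)\mathbf 1_g\big]\le2\lambda|S'|. \tag{1}$$

A group whose points lie deep in a certified list must therefore have correspondingly low empirical loss.

**Lemma 5.2 (Transfer to the Clean Sample).** *If $f$ is $\lambda$-certified on $S'$, then for every dataset $S$ and every rule $(g,h)$,*
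$$S\big[(\ell_f-\ell_h+\tfrac\lambda4\mathsf{depth}_f)\mathbf 1_g\big]\le2\lambda|S'|+\tfrac32\,\mathsf{dist}_g(S,S').$$

*Proof.* Let $\psi$ be the function being summed. It vanishes outside $g$, and $|\psi|\le3/2$ because $\mathsf{depth}_f\le1/\lambda+1\le2/\lambda$. Hence $S[\psi]\le S'[\psi]+\frac32\mathsf{dist}_g(S,S')$. Depth is nonnegative, so (1) gives $S'[\psi]\le2\lambda|S'|$. ∎

### 5.2 Leveraging Depth for Uniform Convergence

The depth term on the left of Lemma 5.2 absorbs almost all dependence on the length of the list. Define
$$B(\lambda,\delta)=12\log_2(4/\lambda)\ln N+8\ln(4/\delta).$$

**Lemma 5.3 (Depth-Weighted Uniform Convergence).** *Fix $\lambda\in(0,1]$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, every list $f$ with $|f|\le1/\lambda$ and every rule $(g,h)$ satisfy*
$$n\mathcal D[(\ell_f-\ell_h)\mathbf 1_g]\le S\big[(\ell_f-\ell_h+\tfrac\lambda4\mathsf{depth}_f)\mathbf 1_g\big]+\frac{B(\lambda,\delta)}\lambda .$$

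The proof is in Appendix A. Points at depth about $k$ depend on about $k$ rules, and each is charged about $\lambda k$. In Lemma 3.1 these two factors of $k$ cancel.

**Theorem 5.4.** *Fix $\lambda\in(0,1]$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, the following holds for every dataset $S'$, every list $f$ that is $\lambda$-certified on $S'$, and every $g\in\mathcal G$:*
$$\mathsf{exc}_{\mathcal D}(f,g)\le\frac32\cdot\frac{\mathsf{dist}_g(S,S')}n+\frac{2\lambda|S'|}n+\frac{B(\lambda,\delta)}{\lambda n}.$$

*Proof.* Substitute Lemma 5.2 into Lemma 5.3, maximize over $h$, and divide by $n$. ∎

The only random event here concerns the clean sample. As in Hu, Peale and Shen (2024), $S'$ and $f$ may depend on that sample arbitrarily.

### 5.3 Lower Bounds

On clean data, a group of mass $\gamma$ can be given excess loss of order $\sqrt{\gamma\log N/n}$. The bound in Theorem 5.4 does not improve as $\gamma$ shrinks. No robust guarantee can, until the trivial bound $\gamma$ takes over.

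**Theorem 5.5 (Lower Bound).** *Let $0<\gamma\le1/100$ and $n\ge1$. There is a binary classification problem with $|\mathcal G|\le1/\gamma$ and $|\mathcal H|=2$ such that the following holds for every learner, including randomized learners that output randomized predictors. There are a distribution $\mathcal D$, a group $g$ with $\mathcal D(g)=\gamma$, and an adversary that always produces $|S'|=n$ and $\mathsf{dist}_g(S,S')=0$, for which the output $f$ satisfies*
$$\mathsf{exc}_{\mathcal D}(f,g)\ge\min\Big\{\frac\gamma8,\ \frac1{320\sqrt n}\Big\}$$
*with probability at least $1/10$.*

Conditional excess loss $\varepsilon<1/8$ with failure probability below $1/10$ therefore requires $n\ge(320\varepsilon\gamma)^{-2}$. The proof is in Appendix B.

## 6 Implementing Multigroup Learning with Decision Lists

### 6.1 Auditing Approach

We obtain a certified list by auditing condition (1) on the entire dataset.

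> **Algorithm 1: Depth-Penalized Prepend**
>
> **Parameter:** $\lambda\in(0,1]$. **Input:** a dataset $S'$.
>
> 1. Let $f$ be the empty list.
> 2. While some rule $(g,h)$ violates (1), set $f\leftarrow(g,h)\circ f$.
> 3. Return $f$.

Ties are broken in a fixed order.

**Lemma 6.1 (Stopping Time).** *Algorithm 1 makes at most $1/\lambda$ updates, and its output is $\lambda$-certified on $S'$.*

*Proof.* If $S'$ is empty, no update occurs. Otherwise consider the potential
$$\Phi(f)=S'[\ell_f+\lambda(\mathsf{depth}_f-1)]\ge0,$$
which is initially at most $|S'|$. Prepending $(g,h)$ gives points in $g$ loss $\ell_h$ and depth $1$. Every other point keeps its loss, and its depth rises by $1$. Therefore
$$\Phi((g,h)\circ f)-\Phi(f)=\lambda|S'|-S'\big[(\ell_f-\ell_h+\lambda\,\mathsf{depth}_f)\mathbf 1_g\big].$$
For a violating rule, this is less than $-\lambda|S'|$, which bounds the number of updates. At termination (1) holds for every rule. ∎

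**Theorem 6.2.** *Let $\alpha\in(0,1]$. With $\lambda=\alpha/8$, Algorithm 1 outputs a list of length at most $8/\alpha$. It is an $(n,\alpha,\delta)$-robust multigroup learner whenever*
$$n\ge\frac{16B(\alpha/8,\delta)}{\alpha^2}=O\!\left(\frac{\log N\,\log(2/\alpha)+\log(1/\delta)}{\alpha^2}\right).$$

*Proof.* Combine Lemma 6.1 with Theorem 5.4. For $|S'|\le2n$, each of the last two terms in that theorem is at most $\alpha/2$. ∎

For a given $g$, the left side of (1) is maximized by an empirical risk minimizer on that group, which does not depend on $f$. The algorithm thus needs one ERM call per group, followed by $O(1/\alpha)$ passes over the groups and the data.

### 6.2 Optimal Rates for Every Group Size

We now assume clean data. Call a finite sequence of rules $P$ a *patch*. Given a fee $c(g)$ for each group, let $c(P)$ be the sum of the fees of the groups in $P$, counted with multiplicity. For a batch $S$ of size $b$, define
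$$\mathsf{gain}_S(P;f)=S[\ell_f-\ell_{P\circ f}],\qquad \mathsf{gain}_{\mathcal D}(P;f)=b\,\mathcal D[\ell_f-\ell_{P\circ f}].$$

> **Algorithm 2: Patching with Rising Fees**
>
> **Parameter:** $\delta$. **Input:** $n\ge3$ examples.
>
> 1. Set $T=\lceil\log_2n\rceil$, $b=\lfloor n/(T+1)\rfloor$ and $d=\ln(2N(T+1)/\delta)$. Form disjoint batches $S_0,\dots,S_T$ of size $b$.
> 2. Set $c(g)=\sqrt{2d\,(S_0[\mathbf 1_g]+d)}$ for each $g$. Let $f_0$ be the empty list.
> 3. For $t=1,\dots,T$:
>    - choose a patch $P_t$ maximizing $\mathsf{gain}_{S_t}(P;f_{t-1})-48t\cdot c(P)$;
>    - set $f_t=P_t\circ f_{t-1}$;
>    - if $P_t$ is empty, return $f_t$.
> 4. Return $f_T$.

The maximum exists because gains are at most $b$ and every rule has fee at least $d$. The fees are chosen so that the estimation error of a patch is proportional to its total fee, even when its groups have very different sizes.

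**Lemma 6.3 (Uniform Convergence for Patches).** *Fix a list $f$ and a number $d\ge\ln(2N)$. Fix fees with $c(g)\ge d$ and $c(g)^2\ge db\,\mathcal D(g)$ for all $g$. With probability at least $1-2Ne^{-d}$ over $S\sim\mathcal D^b$, every patch $P$ satisfies*
$$|\mathsf{gain}_S(P;f)-\mathsf{gain}_{\mathcal D}(P;f)|\le8\,c(P). \tag{2}$$

The proof is in Appendix A. Because (2) covers every patch, it can be applied on batch $S_t$ to a patch that the algorithm discovers only in the next round. This forces the patches to shrink.

**Lemma 6.4 (Fees Halve).** *Suppose (2) holds for $(S_t,f_{t-1})$ and for $(S_{t+1},f_t)$. Then $c(P_{t+1})\le c(P_t)/2$.*

*Proof.* Write $a=c(P_t)$ and $a'=c(P_{t+1})$. The patch $P_{t+1}\circ P_t$ was a candidate in round $t$, so
$$\mathsf{gain}_{S_t}(P_{t+1}\circ P_t;f_{t-1})-\mathsf{gain}_{S_t}(P_t;f_{t-1})\le48t\,a'.$$
The corresponding difference of population gains equals $\mathsf{gain}_{\mathcal D}(P_{t+1};f_t)$. Two applications of (2) give
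$$\mathsf{gain}_{\mathcal D}(P_{t+1};f_t)\le48t\,a'+8(a+a')+8a .$$
In round $t+1$, the patch $P_{t+1}$ scores at least as well as the empty patch. Applying (2) on $S_{t+1}$ gives
$$\mathsf{gain}_{\mathcal D}(P_{t+1};f_t)\ge48(t+1)a'-8a'.$$
Together these yield $32a'\le16a$. ∎

**Theorem 6.5.** *For every $\mathcal D$, with probability at least $1-\delta$ over $n$ i.i.d. examples, Algorithm 2 returns a decision list $f$ such that every group of positive mass satisfies*
$$\frac{\mathsf{exc}_{\mathcal D}(f,g)}{\mathcal D(g)}\le210\,T\sqrt{\frac d{b\,\mathcal D(g)}}=O\!\left(\sqrt{\frac{\log^3n\cdot\log(N\log n/\delta)}{n\,\mathcal D(g)}}\right).$$
*On the same event, if all groups have mass at least $\gamma$, then $|f|\le\sqrt{b/(d\gamma)}$.*

*Proof.* Apply Lemma 3.1 to $S_0$ with $\varphi=\pm\mathbf 1_g$, $\theta=1/2$ and $t=d$. With probability at least $1-2Ne^{-d}$, every group satisfies
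$$b\mathcal D(g)\le\tfrac32S_0[\mathbf 1_g]+2d\qquad\text{and}\qquad S_0[\mathbf 1_g]\le2b\mathcal D(g)+4d.$$
It follows that
$$db\,\mathcal D(g)\le c(g)^2\le d\,(4b\mathcal D(g)+10d). \tag{3}$$

The fees and $f_{t-1}$ depend only on $S_0,\dots,S_{t-1}$, so Lemma 6.3 applies to $S_t$ conditionally on those batches. With probability at least $1-2N(T+1)e^{-d}=1-\delta$, (3) holds and (2) holds in every executed round. Assume this from now on.

Comparison with the empty patch gives $c(P_1)\le b/48$. By Lemma 6.4, if round $T$ is reached then
$$c(P_T)\le\frac b{48\cdot2^{T-1}}<1.$$
A nonempty patch has fee at least $d>1$. The algorithm therefore stops at some round $t\le T$ with $P_t$ empty, and returns $f=f_{t-1}$.

In that round every single rule has $\mathsf{gain}_{S_t}((g,h);f)\le48t\,c(g)$. By (2),
$$b\,\mathcal D[(\ell_f-\ell_h)\mathbf 1_g]=\mathsf{gain}_{\mathcal D}((g,h);f)\le56T\,c(g).$$
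Put $u=d/(b\mathcal D(g))$. By (3), the conditional excess loss is at most $56T\sqrt{4u+10u^2}$. If $u\le1$, this is at most $210T\sqrt u$. If $u>1$, the claimed bound exceeds $1$ and holds trivially.

Finally, the fees of all the patches sum to at most $2c(P_1)\le b$, while each rule has fee at least $\sqrt{db\gamma}$. This gives the length bound. ∎

### 6.3 Additional Extensions and Remarks

**Removing the logarithms.** When the target accuracy is fixed in advance, randomized training gives the optimal sample size up to a constant. The predictor is still a single deterministic list.

**Proposition 6.6.** *Let $\varepsilon,\gamma\in(0,1]$, $\beta=\varepsilon/14$ and $n\ge56\ln(3N^2/\delta)/(\varepsilon^2\gamma)$. Given $S\sim\mathcal D^n$, draw a list $f$ with probability proportional to $(2N)^{-|f|}e^{-\beta S[\ell_f]}$. With probability at least $1-\delta$, its conditional excess loss is at most $\varepsilon$ on every group of mass at least $\gamma$.*

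**Post-processing an existing model.** The default predictor in Algorithm 1 may be any member of a finite class $\mathcal P$, even one trained on $S'$. Apply Lemma 5.3 to each possible default with confidence parameter $\delta/|\mathcal P|$. The sample size in Theorem 6.2 grows by $O(\log|\mathcal P|/\alpha^2)$.

## 7 Discussion and Future Work

Restricting a multigroup learner to decision lists does not increase its worst-case sample complexity. Under adaptive corruption, an efficient list learner still attains the optimal dependence on accuracy and group mass, up to logarithmic factors.

Our results concern finite classes, and one computational question remains. Algorithm 2 and Proposition 6.6 range over exponentially many lists, while Algorithm 1 pays an extra factor of $1/\gamma$ on clean data. We do not know whether an efficient list learner can avoid this factor. By Theorem 5.5, its guarantee could not survive arbitrary edits outside the group.

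## A Missing Proofs

### A.1 Section 5

*Proof of Lemma 5.3.* All depths lie in $[1,2/\lambda]$. For each integer $j\ge0$ with $2^j\le2/\lambda$, define
$$\varphi_j=(\ell_f-\ell_h)\,\mathbf 1_g\,\mathbf 1[2^j\le\mathsf{depth}_f<2^{j+1}].$$
There are at most $\log_2(4/\lambda)$ such $j$, and $\sum_j\varphi_j=(\ell_f-\ell_h)\mathbf 1_g$.

Truncating a longer list to its first $2^{j+1}-1$ rules leaves $\varphi_j$ unchanged. Indeed, a point captured by none of these rules has depth at least $2^{j+1}$ both before and after truncation. As $f$, $g$ and $h$ vary, $\varphi_j$ therefore ranges over a fixed family of at most $N^{2^{j+1}}\cdot N\le N^{3\cdot2^j}$ functions.

Apply Lemma 3.1 to each of them with
$$\theta_j=\lambda2^j/4\le1/2,\qquad t_j=3\cdot2^j\ln N+\ln(2^{j+1}/\delta).$$
The total failure probability is at most $\sum_j\delta2^{-j-1}\le\delta$. Outside the failure event, summing over $j$ gives
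$$n\mathcal D[(\ell_f-\ell_h)\mathbf 1_g]\le S[(\ell_f-\ell_h)\mathbf 1_g]+S\Big[\sum_j\theta_j\varphi_j^2\Big]+\sum_j\frac{t_j}{\theta_j}.$$

At any point at most one $\varphi_j$ is nonzero, and for that $j$ we have $2^j\le\mathsf{depth}_f$. Hence $\sum_j\theta_j\varphi_j^2\le\frac\lambda4\mathsf{depth}_f\mathbf 1_g$. Finally,
$$\sum_j\frac{t_j}{\theta_j}\le\frac{12\log_2(4/\lambda)\ln N}\lambda+\frac4\lambda\sum_{j\ge0}\frac{(j+1)\ln2+\ln(1/\delta)}{2^j}=\frac{B(\lambda,\delta)}\lambda .\qquad∎$$

### A.2 Section 6

*Proof of Lemma 6.3.* The empty patch is trivial. For a patch $P$ of length $k\ge1$, rank its rules by decreasing fee, breaking ties by position. Call the ranked fees $c_1\ge\dots\ge c_k$. Let $P^{(j)}$ consist of the rules of rank less than $2^j$, kept in their original order. For each $j\ge0$ with $2^j\le k$, put
$$\varphi_j=\ell_{P^{(j)}\circ f}-\ell_{P^{(j+1)}\circ f}.$$
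These functions sum to $\ell_f-\ell_{P\circ f}$.

The patch $P^{(j+1)}$ determines both $P^{(j)}$ and $c_{2^j}$. It has length less than $2^{j+1}$, so the pair $(\varphi_j,c_{2^j})$ has at most $N^{2^{j+1}}$ possible values.

Fix one such value and write $a=c_{2^j}$. The function $\varphi_j$ vanishes outside the groups of the rules ranked from $2^j$ to $2^{j+1}-1$. There are at most $2^j$ such groups, and each has $b\mathcal D(g)\le a^2/d$. Thus $S[\varphi_j]$ has variance at most $v=2^ja^2/d$.

The centered summands are bounded by $2$ in absolute value. Bernstein's inequality with $u=4\cdot2^ja$ gives
$$\Pr\big[\,|S[\varphi_j]-b\mathcal D[\varphi_j]|>u\,\big]\le2\exp\Big(-\frac{u^2}{2v+4u/3}\Big)\le2\exp(-2^{j+1}d).$$
For the last step, $a\ge d$ implies $u\le4v$, so the denominator is at most $22v/3<8v$.

Let $q=Ne^{-d}\le1/2$. A union bound over all $j$ and all possible values gives total failure probability at most $2\sum_{j\ge0}q^{2^{j+1}}\le2q$. Outside the failure event, every patch satisfies
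$$|\mathsf{gain}_S(P;f)-\mathsf{gain}_{\mathcal D}(P;f)|\le4\sum_{j:\,2^j\le k}2^jc_{2^j}\le8\sum_{i=1}^kc_i .$$
The last inequality uses $2^{j-1}c_{2^j}\le\sum_{2^{j-1}<i\le2^j}c_i$ for $j\ge1$. ∎

*Proof of Proposition 6.6.* The sampling distribution $\pi_S$ is well defined because $\sum_f(2N)^{-|f|}=2$. Set $t=\ln(3N^2/\delta)$, fix a rule $(g,h)$, and write $\varphi_f=(\ell_f-\ell_h)\mathbf 1_g$.

We first bound the empirical excess loss. We have
$$\pi_S((g,h)\circ f)=\pi_S(f)\,e^{\beta S[\varphi_f]}/(2N).$$
Prepending a fixed rule is injective, so summing over $f$ gives $\mathbb E\,e^{\beta S[\varphi_f]}\le2N$. Hence $S[\varphi_f]\le t/\beta$ except with probability $2Ne^{-t}$.

We next pass to the population. Replacing one example changes $\pi_S(f)$ by a factor of at most $e^{2\beta}$. By Bayes' rule, conditionally on $f$ and $z_1,\dots,z_{i-1}$, the example $z_i$ has density in $[e^{-2\beta},e^{2\beta}]$ with respect to $\mathcal D$. Under this conditioning, $\varphi_f(z_i)$ has mean at least $\mathcal D[\varphi_f]-4\beta\mathcal D(g)$ and second moment at most $3\mathcal D(g)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
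$$\mathbb E\big[e^{-\beta\varphi_f(z_i)}\mid f,z_1,\dots,z_{i-1}\big]\le\exp\big(-\beta\mathcal D[\varphi_f]+7\beta^2\mathcal D(g)\big).$$
Iterate over $i$ and apply Markov's inequality. Except with probability $e^{-t}$,
$$n\mathcal D[\varphi_f]\le S[\varphi_f]+7\beta n\mathcal D(g)+t/\beta.$$

Over all $N$ rules, the total failure probability is at most $N(2N+1)e^{-t}\le\delta$. Outside the failure event,
$$\mathsf{exc}_{\mathcal D}(f,g)\le7\beta\mathcal D(g)+\frac{2t}{\beta n}\le\frac{\varepsilon\mathcal D(g)}2+\frac{\varepsilon\gamma}2,$$
which is at most $\varepsilon\mathcal D(g)$ when $\mathcal D(g)\ge\gamma$. ∎

## B Lower Bounds

We construct a random dataset in which many groups look clean at once, although they prefer different predictions where they overlap.

*Proof of Theorem 5.5.* Let $k=\lfloor1/(100\gamma)\rfloor$, so that $k\ge1/(200\gamma)$. Set
$$\tau=\gamma n/k\le200\gamma^2n,\qquad\theta=\min\{1/2,\ (32\tau)^{-1/2}\}.$$

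**The instance.** The domain is the grid $[k]^2$ together with a point $\bot$. The groups are the $k$ rows and the $k$ columns. (If $k=1$, add a point of mass zero to the column to keep the two groups distinct.) The hypotheses are the two constants, and the loss is the zero-one loss.

For each group $g$, the distribution $\mathcal D_g$ spreads mass $\gamma$ uniformly over the cells of $g$ and puts the rest on $(\bot,0)$. Labels in $g$ equal $1$ with probability $1/2+\theta$ if $g$ is a row, and with probability $1/2-\theta$ if $g$ is a column.

Suppose a predictor outputs $1$ at $x$ with probability $p(x)$. Let $e_g\in[0,1]$ be the average of $1-p$ over the cells of $g$ for a row, and the average of $p$ for a column. Then
$$\mathsf{exc}_{\mathcal D_g}(p,g)=2\theta\gamma\,e_g. \tag{4}$$

**One cell.** Let $P_\pm$ be the law of a multiset of $\mathrm{Poisson}(\tau)$ many independent labels, each equal to $1$ with probability $1/2\pm\theta$. The counts of the two labels are independent Poisson variables. The Hellinger affinity of $P_+$ and $P_-$ is therefore
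$$\rho=\exp\big(-\tau(1-\sqrt{1-4\theta^2})\big)\ge e^{-4\tau\theta^2}.$$
Their total variation distance is at most $\sqrt{1-\rho^2}\le\sqrt{8\tau\theta^2}\le1/2$.

Let $P_0$ be $\min(P_+,P_-)$, normalized to have mass one. Then $P_0\le2P_\pm$, so there are distributions $Q_\pm$ with
$$P_\pm=\tfrac12P_0+\tfrac12Q_\pm. \tag{5}$$

**A random dataset.** Declare each group *active* independently with probability $1/2$. Given these choices, form a dataset $W$ by filling the cells independently:

- use $P_0$ if the cell's row and column are both active;
- use $Q_+$ if only its row is active;
- use $Q_-$ if only its column is active;
- leave the cell empty otherwise.

By (5), each cell has expected size at most $\tau$. Thus $\mathbb E|W|\le k^2\tau\le n/100$, and Markov's inequality gives
$$\Pr\big[\,|W|>n\mid g\text{ active}\,\big]\le1/50 .$$

Condition on a given row being active. Its cells lie in different columns, so they are independent, and by (5) each has law $P_+$. The same holds for an active column with $P_-$. Given that $g$ is active, the restriction $W|_g$ therefore consists of $\mathrm{Poisson}(\gamma n)$ many independent draws from $\mathcal D_g$ conditioned on $g$.

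For $S\sim\mathcal D_g^n$, the restriction $S|_g$ has the same description with $\mathrm{Binomial}(n,\gamma)$ many draws. These two count distributions are within total variation distance $\gamma$ (Barbour and Hall, 1984), and so are the laws of the two restrictions.

**Some group suffers.** When $|W|\le n$, pad $W$ to size $n$ with copies of $(\bot,0)$ and give it to the learner in random order. Call the output $p$. When $|W|>n$, set $p=0$.

A cell whose row and column are both active contributes $(1-p(x))/k$ to its row and $p(x)/k$ to its column. The expected number of such cells is $k^2/4$, so
$$\sum_g\tfrac12\,\mathbb E[e_g\mid g\text{ active}]=\mathbb E\sum_{g\text{ active}}e_g\ge\frac k4 .$$
There are $2k$ groups, so some $g$ has $\mathbb E[e_g\mid g\text{ active}]\ge1/4$. Since $e_g\le1$, this group satisfies
$$\Pr[e_g\ge1/8\mid g\text{ active}]\ge1/7.$$

**The adversary.** Fix this $g$ and let $\mathcal D=\mathcal D_g$. On seeing $S$, the adversary draws $W$ conditioned on $g$ being active and on $W|_g=S|_g$. If $|W|\le n$, it outputs the padded and shuffled $W$. Otherwise it outputs $S$. In both cases $|S'|=n$ and $\mathsf{dist}_g(S,S')=0$.

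The law of the adversary's $W$ is within total variation distance $\gamma$ of the law of $W$ given that $g$ is active. With probability at least $1/7-1/50-1/100>1/10$, we therefore have both $|W|\le n$ and $e_g\ge1/8$. On this event, (4) gives
$$\mathsf{exc}_{\mathcal D}(p,g)\ge\frac{\theta\gamma}4\ge\min\Big\{\frac\gamma8,\ \frac1{320\sqrt n}\Big\}.\qquad∎$$
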